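# Sharp dependence on the subproblem errors for the inexact generalized PRSM with LQP regularization on tame variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved that the inexact generalized Peaceman–Rachford splitting method (PRSM) with logarithmic-quadratic proximal (LQP) regularization converges on solvable monotone structured variational inequalities if the subproblem errors $\nu_k$ are summable. We determine how its rate depends on the errors, summable or not. We assume that the operators are tame (for example, polynomial or semialgebraic) and that the iterates are bounded. Boundedness is automatic if the errors are summable, or if they tend to zero and the primal-dual solution set is bounded.

For $\nu_k=O(k^{-p})$, the mean KKT residual of the exact subproblem solutions over iterations $k,\dots,2k-1$ is $O(k^{-\kappa(p)-\delta})$. Here $\delta>0$ depends on the problem, and
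$$\kappa(p)=\min\Big\{\frac{3p}{4},\ \frac{2p+1}{4},\ 1\Big\}.$$
The exponent $\kappa(p)$ is optimal over this class for every $p>0$. Each individual residual is $O(k^{-\min\{2p/3,\,1\}-\delta})$. In particular, $p=3/2$ is the exact threshold for a last-iterate rate $o(1/k)$ on all tame problems.

**MSC:** 90C33; 47H09; 03C64

**Keywords:** Peaceman–Rachford splitting method; LQP regularization; nonsummable errors; convergence rate; o-minimal structure

## 1 Introduction

Let $f:\mathbb R^m_+\to\mathbb R^m$ and $g:\mathbb R^n_+\to\mathbb R^n$ be continuous and monotone, and let $A\in\mathbb R^{l\times m}$, $B\in\mathbb R^{l\times n}$, $b\in\mathbb R^l$. We consider the variational inequality for $(f,g)$ on the set $\{(x,y)\ge0:Ax+By=b\}$. Its primal-dual form asks for $w^*\in\mathcal W:=\mathbb R^m_+\times\mathbb R^n_+\times\mathbb R^l$ such that
$$(w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix}.\tag{1}$$
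The solution set $\mathcal W^*$ is assumed to be nonempty. It is the zero set of the KKT residual $e(w)=w-P_{\mathcal W}[w-Q(w)]$.

The LQP regularization of Auslender, Teboulle and Ben-Tiba [2] turns a complementarity subproblem into a system of equations. It is based on the componentwise function
$$\ell(u,\bar u)=u-\bar u+\mu(\bar u-\bar u^2/u),\qquad u,\bar u>0,\quad\mu\in(0,1).$$
It has been combined with the alternating direction method [3–5] and with the strictly contractive PRSM [6, 7]. Larger dual step sizes for convex programs are treated in [8].

Sun and Liu [1] proposed a generalized PRSM of this type, with a penalty $\beta>0$, relaxation factors $r,\alpha$, and positive definite diagonal matrices $R,S$. Put $\theta=r+\alpha$. One exact step maps $w$, with $x,y>0$, to the point $w^+=\mathcal Tw$ with $x^+,y^+>0$ and
$$\begin{cases}f(x^+)-A^\top\hat\lambda+R\,\ell(x^+,x)=0,&\hat\lambda=\lambda-\beta(Ax^++By-b),\\ g(y^+)-B^\top\lambda^++S\,\ell(y^+,y)=0,&\lambda^+=\lambda-\theta\beta(Ax^++By-b)-\beta B(y^+-y).\end{cases}\tag{2}$$
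They allow errors of size $\nu_k$ in $x^+$ and $y^+$. For $\sum\nu_k<\infty$ they prove convergence and an $O(1/k)$ bound on the gap of the ergodic average.

Their experiments, however, stop when the residual of an actual iterate is small. The nonergodic bounds in [5, 7, 8] are $O(1/k)$ for squared quantities, which gives the exponent $1/2$ for a residual. For inexact averaged iterations in general, Liang, Fadili and Peyré [9] obtain the exponent $1/2$ when $\sum k\nu_k<\infty$. Bravo, Cominetti and Pavez-Signé [10] treat errors $O(k^{-p})$, including nonsummable ones, again with exponents at most $1/2$.

For tame data, Borwein, Li and Tam [11] and Liu and Lourenço [12] derive rates for exact iterations from error bounds. Those rates deteriorate with the exponent of the error bound.

We find the optimal exponent that is valid for all tame problems, as a function of the accuracy of the subproblems. For bounded runs with $\nu_k=O(k^{-p})$ we prove the following decay exponents.

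| errors | mean residual, any monotone problem | mean residual, tame problem | every residual, tame problem |
|---|---|---|---|
| $0<p\le1$ | $p/2$ | $3p/4$ | $2p/3$ |
| $1\le p\le3/2$ | $1/2$ | $(2p+1)/4$ | $2p/3$ |
| $p\ge3/2$ | $1/2$ | $1$ | $1$ |

The first column of exponents is routine. The second is the main result, and it is optimal in every row. For example, the nonsummable errors $k^{-2/3}$ already give the exponent $1/2$ in the mean.

The constants depend on the problem. There is therefore no conflict with lower bounds in which the problem is chosen as a function of $k$ [13].

Section 2 describes the method and its iteration map. Section 3 proves convergence and the rates. Section 4 proves optimality, and Section 5 concludes.

## 2 Preliminaries

Throughout, $\mu\in(0,1)$ and $\theta=r+\alpha\in(0,2)$. This includes the range $\alpha\in(0,2)$, $r\in(0,2-\alpha)$ of [1]. For a continuous monotone $q$ and $\bar u>0$, the equation $q(u)+R\ell(u,\bar u)=0$ has exactly one positive solution [2, 3]. Hence (2) is well defined.

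**Algorithm 1** (Sun and Liu [1]). Choose $x^0,y^0>0$, $\lambda^0$, and tolerances $\nu_k\in[0,1]$. At iteration $k$, let $w_*^{k+1}=\mathcal Tw^k$. Take any $x^{k+1},y^{k+1}>0$ with
$$\|x^{k+1}-x_*^{k+1}\|\le\nu_k,\qquad\|y^{k+1}-y_*^{k+1}\|\le\nu_k,$$
and set
$$\begin{aligned}\lambda^{k+\frac12}&=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\\ \lambda^{k+1}&=\lambda^{k+\frac12}-\beta\big[\alpha Ax^{k+1}-(1-\alpha)(By^k-b)+By^{k+1}-b\big].\end{aligned}$$

**Remark 2.1.** The displayed scheme in [1] has $By^{k+1}$ in the term with factor $1-\alpha$, and an inverted diagonal matrix in the LQP term. We use the standard form above, on which the analysis in [1] is based.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the matrix $H$ of [1]:
$$|w|^2=(1+\mu)\big(\|x\|_R^2+\|y\|_S^2\big)+E(y,\lambda),$$
where
$$E(y,\lambda)=\frac{\|\lambda+\beta By\|^2}{\theta\beta}-2\lambda^\top By=\frac{\|\lambda+(1-\theta)\beta By\|^2}{\theta\beta}+(2-\theta)\beta\|By\|^2 .$$
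The last expression shows that $|\cdot|$ is a norm.

Let $F=I-\mathcal T$, and define the gap as in [1] by
$$\operatorname{Gap}(w)=\sup\{(w-w')^\top Q(w'):w'\in\mathcal W,\ |w'-w|\le1\}.$$
We bound three measures of accuracy at once:
$$\rho_k=|w^{k+1}-w^k|+\|e(w_*^{k+1})\|+\operatorname{Gap}(w^{k+1}).$$
If $f$ and $g$ are locally Lipschitz, the bounds below also hold for $\|e(w^{k+1})\|$. Indeed, on bounded runs it differs from $\|e(w_*^{k+1})\|$ by $O(\nu_k)$.

The next lemma is a two-point form of the basic inequality of [2].

**Lemma 2.1.** *Let $u,\bar u,u',\bar u'>0$, $\Delta=u-u'$ and $\bar\Delta=\bar u-\bar u'$. Then*
$$2\Delta[\ell(u,\bar u)-\ell(u',\bar u')]\ge(1+\mu)(\Delta^2-\bar\Delta^2)+(1-\mu)(\Delta-\bar\Delta)^2.\tag{3}$$
*This also holds for $u'=\bar u'\ge0$, with $\ell(u',u')=0$. Moreover, for $c>0$,*
$$|\min\{u,-c\,\ell(u,\bar u)\}|\le\max\{1,3c\}\,|u-\bar u|.\tag{4}$$

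*Proof.* We have $\ell(u,\bar u)=(1-\mu)(u-\bar u)+\mu(u-\bar u^2/u)$. By the arithmetic-geometric mean inequality,
$$(u-u')\Big(\frac{\bar u^2}{u}-\frac{\bar u'^2}{u'}\Big)=\bar u^2+\bar u'^2-\bar u^2\frac{u'}u-\bar u'^2\frac u{u'}\le\bar\Delta^2 .$$
So the left side of (3) is at least $2(1-\mu)\Delta(\Delta-\bar\Delta)+2\mu(\Delta^2-\bar\Delta^2)$, which equals the right side. The case $u'=\bar u'=0$ follows by continuity.

For (4), write $\ell(u,\bar u)=(u-\bar u)(1+\mu\bar u/u)$. If $\bar u\le2u$, then $|\ell(u,\bar u)|\le3|u-\bar u|$. Otherwise the minimum in (4) lies in $(0,u]$, and $u<\bar u-u$. ∎

**Lemma 2.2.** *The map $\mathcal T$ extends continuously to $\mathcal W$, its fixed point set is $\mathcal W^*$, and there are $c_0,C_1>0$ such that*
$$|\mathcal Tw-\mathcal Tw'|^2\le|w-w'|^2-c_0|Fw-Fw'|^2,\qquad|w^{k+1}-\mathcal Tw^k|\le C_1\nu_k .\tag{5}$$
*On every bounded run,*
$$\rho_k\le C(|Fw^k|+\nu_k).\tag{6}$$

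*Proof.* Apply (2) at two interior points $w,w'$. Denote the differences of the inputs by $(X,Y,\Lambda)$ and those of the outputs by $(X^+,Y^+,\Lambda^+)$. Put $Z=AX^++BY$. Monotonicity of $f,g$ and (3) give
$$\begin{aligned}&(1+\mu)\big(\|X^+\|_R^2+\|Y^+\|_S^2-\|X\|_R^2-\|Y\|_S^2\big)+(1-\mu)\big(\|X^+-X\|_R^2+\|Y^+-Y\|_S^2\big)\\&\qquad\le2(AX^+)^\top(\Lambda-\beta Z)+2(BY^+)^\top\Lambda^+ .\end{aligned}$$
Since $\Lambda^++\beta BY^+=\Lambda+\beta BY-\theta\beta Z$, the right side equals
$$E(Y,\Lambda)-E(Y^+,\Lambda^+)-(2-\theta)\beta\|Z\|^2 .$$
Furthermore, $\Lambda-\Lambda^+=\theta\beta Z+\beta B(Y^+-Y)$. Hence $X^+-X$, $Y^+-Y$ and $Z$ together control $Fw-Fw'$. This proves the first inequality in (5), and so $\mathcal T$ extends to $\mathcal W$. The second inequality follows from the multiplier update.

The same computation applies when $w'$ and its output are both replaced by $w^*\in\mathcal W^*$, with (1) used in place of (2). It gives $|\mathcal Tw-w^*|\le|w-w^*|$. Letting $w\to w^*$ shows that $\mathcal Tw^*=w^*$.

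The vectors $\hat\lambda-\lambda^+$ and $Ax^++By^+-b$ are linear functions of $Fw$. Thus
$$Q(w^+)=\big(-R\ell(x^+,x),\,-S\ell(y^+,y),\,0\big)+O(|Fw|).\tag{7}$$
By (4), $\|e(\mathcal Tw)\|\le C|Fw|$. This extends to $\mathcal W$ by continuity, so every fixed point solves (1).

Finally, use monotonicity of $Q$, then (7), then (3) with $u'=\bar u'$. For $w,w'$ in a bounded set this gives
$$(w^+-w')^\top Q(w')\le(w^+-w')^\top Q(w^+)\le C|Fw| .$$
Replacing $w_*^{k+1}$ by $w^{k+1}$ on the left costs $O(\nu_k)$. This proves (6). ∎

We call (1) **tame** if the restrictions of $f$ and $g$ to bounded boxes are definable in one polynomially bounded o-minimal expansion of the real field. This covers polynomial and semialgebraic operators, and operators that are real analytic near the closed orthants.

We use the following standard facts about such a structure [14, 15].

- **(D1)** First-order constructions preserve definability. A definable family of nonempty sets has a definable selection.
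- **(D2)** A definable function $\phi$ on $(0,t_0)$ is $C^2$ and of constant sign near $0$. Unless it vanishes near $0$, $\phi(t)\sim ct^a$ for some $c\ne0$ and $a\in\mathbb R$. In particular, $\phi\to0$ implies $\phi=O(t^\delta)$ for some $\delta>0$.
- **(D3)** Write $\dot\phi=t\phi'$. If $\phi$ is definable and bounded, then $\dot\phi\to0$. If $\phi\sim ct^a$, then $\dot\phi/\phi\to a$ and $\ddot\phi/\phi\to a^2$.

## 3 Global convergence and convergence rate

Fix $w^*\in\mathcal W^*$ and a radius $D>0$, and let $K=\{w\in\mathcal W:|w-w^*|\le D\}$. Then $\mathcal T(K)\subset K$. If (1) is tame, $\mathcal T$ is definable on $K$: its graph is the closure of a set defined by (2). Constants may depend on the problem, the parameters and $K$, but not on the run or the errors.

Define
$$\Gamma(z,z')=\langle Fz-Fz',z-z'\rangle,\qquad\gamma(z,z')=\Gamma(z,z')/|z-z'|,\qquad\gamma(z,z)=0 .$$
Expanding (5), with $\sigma=c_0/(1+c_0)$, gives
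$$\Gamma(z,z')\ge\tfrac12|Fz-Fz'|^2,\qquad\sigma\gamma(z,z')\le|z-z'|-|\mathcal Tz-\mathcal Tz'|.\tag{8}$$

A **$\nu$-orbit** is a sequence $(z_i)_{i\ge0}$ in $K$ with $|z_{i+1}-\mathcal Tz_i|\le\nu$. For such a sequence put
$$v_i=Fz_i,\qquad s_h(i)=\frac{|z_{i+h}-z_i|}h,\qquad\Delta_h(i)=z_{i+2h}-2z_{i+h}+z_i .$$
By (8), for every fixed point $\bar z$,
$$\sigma\gamma(z_i,z_{i+h})\le h[s_h(i)-s_h(i+1)]+2\nu,\tag{9}$$
$$\sigma\gamma(z_i,\bar z)\le|z_i-\bar z|-|z_{i+1}-\bar z|+\nu.\tag{10}$$
The triangle inequality gives
$$s_h(i)\le s_{2h}(i)+\frac{|\Delta_h(i)|}{2h},\qquad\Big|\Delta_h(i)-\sum_{j=0}^{h-1}(v_{i+j}-v_{i+h+j})\Big|\le2h\nu.\tag{11}$$

Along an exact orbit, (5) shows that the residuals are nonincreasing and square summable. This yields the classical bound $|F\mathcal T^qz|\le Cq^{-1/2}$. Since $|z_i-\mathcal T^qz_{i-q}|\le q\nu$, we obtain
$$|v_i|\le Cq^{-1/2}+2q\nu\qquad(i\ge q\ge1).\tag{12}$$

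For a run of Algorithm 1, let $\bar\nu_k=\max\{\nu_j:k/2\le j\le2k\}$. The first theorem needs no tameness and uses only standard arguments.

**Theorem 3.1.**

1. *If $\sum\nu_k<\infty$, then $w^k$ converges to a point of $\mathcal W^*$.*
2. *If $\nu_k\to0$ and $\mathcal W^*$ is bounded, then $\{w^k\}$ is bounded.*
3. *For every run in $K$, $\frac1k\sum_{j=k}^{2k-1}\rho_j\le C(\bar\nu_k+1/k)^{1/2}$. If also $\nu_k\to0$, then $\operatorname{dist}(w^k,\mathcal W^*)\to0$.*

*Proof.* We start with (3). By (5),
$$c_0|Fw^j|^2\le|w^j-w^*|^2-|w^{j+1}-w^*|^2+C\nu_j .$$
Summation, the Cauchy–Schwarz inequality and (6) give the bound. If $\nu_k\to0$, then (12) applied to tails of the run gives $Fw^k\to0$. So every cluster point is a solution.

For (1), we have $|w^{k+1}-\bar z|\le|w^k-\bar z|+C_1\nu_k$ for each $\bar z\in\mathcal W^*$. Hence the run is bounded and $|w^k-\bar z|$ converges. Take $\bar z$ to be a cluster point.

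For (2), choose $D_0>\max_{\bar z\in\mathcal W^*}|\bar z-w^*|$. By (5) and compactness, there is $c>0$ such that $|\mathcal Tw-w^*|\le|w-w^*|-c$ whenever $|w-w^*|=D_0$. The same holds for $|w-w^*|>D_0$: compare $w$ with the point of the segment $[w^*,w]$ at distance $D_0$ from $w^*$. Once $C_1\nu_k\le c$, it follows that $|w^{k+1}-w^*|\le\max\{|w^k-w^*|,D_0+c\}$. ∎

From now on, (1) is tame. A residual that is much larger than the mean drift forces the iterates to turn. We show that persistent turning requires more dissipation $\Gamma$ than the errors can supply. The reduction to a definable curve of worst cases follows a familiar pattern from Kurdyka's proof of the gradient inequality [16], although no objective function is available here.

For $\zeta=(\zeta_1,\dots,\zeta_5)\in K^5$ define, with maxima over all indices,
$$U=\max|\zeta_i-\zeta_j|,\quad V=\max|F\zeta_i|,\quad G=\max\Gamma(\zeta_i,\zeta_j),\quad W=\max\gamma(\zeta_i,\zeta_j),$$
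$$J=\max|\langle F\zeta_i-F\zeta_j,\ \zeta_{i'}-\zeta_{j'}\rangle| .$$
Then
$$J\le2UV,\qquad J\le U\sqrt{2G},\qquad G\le UW.\tag{13}$$

**Lemma 3.1.** *Let $\zeta(t)$ be a definable curve in $K^5$ with $U,V>0$ and $V=o(U)$ as $t\downarrow0$. Put*
$$M(t)=\max_{i,j}\ \sup_{t/2\le t'\le2t}\Gamma(\zeta_i(t'),\zeta_j(t)).$$
*If $GM=o(U^2V^2)$, then $J=o(UV)$.*

*Proof.* Write $\eta_i=F\zeta_i$. Let $\mathcal V$ be the finite-dimensional space of germs spanned by $1$, the coordinates of all $\zeta_i$ and $\eta_i$, and the functions $\langle\zeta_i,\eta_i\rangle$.

Germs with distinct exponents in (D2) are linearly independent, so only finitely many exponents occur in $\mathcal V$. Choose one germ $\phi_a\sim t^a$ for each of them. These form a basis, because subtracting a suitable multiple of $\phi_a$ from a germ with exponent $a$ gives zero or raises the exponent.

By (D3), the functions $s\mapsto\phi_a(st)/\phi_a(t)$ converge in $C^2[1/2,2]$ to the linearly independent functions $s^a$. Consequently, for all small $t$ and all $\phi\in\mathcal V$,
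$$\sup_{1/2\le s\le2}\Big|\frac{d^2}{ds^2}\phi(st)\Big|\le C\sup_{1/2\le s\le2}|\phi(st)| .\tag{14}$$

For fixed $t$, the function $t'\mapsto\Gamma(\zeta_i(t'),\zeta_j(t))$ belongs to $\mathcal V$. Thus $\psi(s)=\Gamma(\zeta_i(st),\zeta_j(t))$ satisfies $\psi\ge0$, $\psi(1)\le G\le M$ and $|\psi''|\le CM$. As in Glaeser's inequality, Taylor's formula at $s=1\pm\frac12\sqrt{G/M}$ gives $|\psi'(1)|\le C\sqrt{GM}$. (If $G=0$, then $\psi'(1)=0$.) In other words,
$$\langle\dot\eta_i,\zeta_i-\zeta_j\rangle+\langle\eta_i-\eta_j,\dot\zeta_i\rangle=o(UV)\qquad\text{for all }i,j .$$
Subtracting two such relations with the same $i$ gives $\langle\dot\eta_i,\zeta_{i'}-\zeta_{j'}\rangle+\langle\eta_{i'}-\eta_{j'},\dot\zeta_i\rangle=o(UV)$. Subtracting once more,
$$\langle\dot\eta_i-\dot\eta_j,\zeta_{i'}-\zeta_{j'}\rangle+\langle\eta_{i'}-\eta_{j'},\dot\zeta_i-\dot\zeta_j\rangle=o(UV).\tag{15}$$

Let $a_V$ and $a_U$ be the exponents of $V$ and $U$. Since $V=o(U)$, we have $a_V>a_U$. Apply (D3) to the bounded functions $(\eta_i-\eta_j)/V$ and $(\zeta_i-\zeta_j)/U$:
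$$\dot\eta_i-\dot\eta_j=a_V(\eta_i-\eta_j)+o(V),\qquad\dot\zeta_i-\dot\zeta_j=a_U(\zeta_i-\zeta_j)+o(U).$$
Put $J_1=\langle\eta_i-\eta_j,\zeta_{i'}-\zeta_{j'}\rangle$ and $J_2=\langle\eta_{i'}-\eta_{j'},\zeta_i-\zeta_j\rangle$. Then (15) reads $a_VJ_1+a_UJ_2=o(UV)$.

On the other hand,
$$J_1+J_2=\Gamma(\zeta_i,\zeta_{j'})+\Gamma(\zeta_j,\zeta_{i'})-\Gamma(\zeta_i,\zeta_{i'})-\Gamma(\zeta_j,\zeta_{j'}),$$
so $|J_1+J_2|\le2G\le2\sqrt{GM}=o(UV)$. Therefore $(a_V-a_U)J_1=o(UV)$. ∎

The next lemma is the source of the exponent $3/4$. Its hypotheses will be verified for time averages along a $\nu$-orbit.

**Lemma 3.2.** *Fix $C_0\ge1$ and a rational $\tau>0$. There is $\delta_0\in(0,1/4]$ such that the following holds for all small $t$. Let*
$$0<\nu\le t,\qquad\epsilon\ge\nu^{1/2}t^{1/4},\qquad u>0,\qquad\bar z\in K .$$
*Let $\zeta$ be a random element of $K^5$ with finitely many values, such that*

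- *(a) $|\zeta_i-\bar z|\le C_0t^\tau$ for all $i$;*
- *(b) $\mathbb EV\le C_0\epsilon$ and $\mathbb EW\le C_0(\nu+u\epsilon)$;*
- *(c) $|\mathbb E\sum_iF\zeta_i|\le C_0t$ and $\mathbb E\sum_i\langle F\zeta_i,\zeta_i-\bar z\rangle\le C_0t^{1+\tau}$.*

*Then*
$$\mathbb E\,\frac{J}{U+u}\le t^{\delta_0}\epsilon .$$

*Proof.* Let $d=m+n+l$. The statement involves $d+4$ scalar expectations. By Carathéodory's theorem, it suffices to consider laws with at most $d+5$ atoms. The supremum of $\epsilon^{-1}\mathbb E[J/(U+u)]$ over all admissible data is then a definable function of $t$, bounded by $2C_0$. By (D2), it is enough to show that this function tends to zero.

Suppose that it does not. By (D1), we can select admissible data definably in $t$, with $\mathbb E[J/(U+u)]\ge c\epsilon$ for small $t$. One fixed atom, with weight $\pi=\pi(t)$, then satisfies $\pi J/(U+u)\ge c'\epsilon$ for all small $t$.

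From here on, $U,V,G,W,J,M$ refer to this atom. By (b), $\pi V\le C_0\epsilon$ and $\pi W\le C_0(\nu+u\epsilon)$. Together with (13), this gives
$$\pi V\asymp\epsilon,\qquad J\asymp UV,\qquad u=O(U),\tag{16}$$
$$V^2=O(G),\qquad G=O(U\nu/\pi+U^2V).\tag{17}$$
Now $U\to0$ by (a), and $\nu/(\pi V)=O(\nu/\epsilon)=O(t^{1/4})$. Hence $G=o(UV)$, and (17) implies $V=o(U)$.

We claim that
$$M=o(V)\qquad\text{and}\qquad M=o(t/\pi^2).\tag{18}$$
The bounded definable curve $\bar z(t)$ has a limit, and by (a) all points of all atoms tend to it. By (D2), $V(t')\asymp V(t)$ and $\pi(t')\asymp\pi(t)$ for $t/2\le t'\le2t$. The first estimate follows.

For the second, let $\zeta$ and $\zeta'$ be independent, with the laws selected at $t$ and $t'$. By (c),
$$\mathbb E\sum_{i,j}\langle F\zeta_i,\zeta_i-\zeta_j'\rangle\le5C_0t^{1+\tau}+C_0t\sum_j|\bar z(t)-\mathbb E\zeta'_j|=o(t).$$
Adding the same estimate with the roles exchanged gives $\mathbb E\sum_{i,j}\Gamma(\zeta_i,\zeta_j')=o(t)$, uniformly in $t'$. Every term is nonnegative, and the two distinguished atoms occur together with probability $\pi(t)\pi(t')$. This proves (18).

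By (D2), one of the two terms in the bound for $G$ in (17) dominates the other for all small $t$.

If $G=O(U^2V)$, the first estimate in (18) gives $GM=o(U^2V^2)$.

If $G=O(U\nu/\pi)$, then (17) gives $1/U=O(\nu/(\pi V^2))$. The second estimate in (18) now yields
$$\frac{GM}{U^2V^2}=o\Big(\frac{\nu t}{\pi^3UV^2}\Big)=o\Big(\frac{\nu^2t}{(\pi V)^4}\Big)=o(1),$$
because $(\pi V)^4\asymp\epsilon^4\ge\nu^2t$.

In both cases Lemma 3.1 gives $J=o(UV)$, contrary to (16). ∎

**Lemma 3.3.** *There are $\delta_1\in(0,1/4]$, $L\ge1$ and $t_0>0$ with the following property. If $0<t\le t_0$ and $t^{3/2}\le\nu\le t$, then every $\nu$-orbit satisfies*
$$\frac1q\sum_{i=a}^{a+q-1}|v_i|\le2\nu^{1/2}t^{1/4+\delta_1}\qquad\text{for all integers }a\ge L/t,\ q\ge1/t .\tag{19}$$

*Proof.* Put $\epsilon_0=\nu^{1/2}t^{1/4}$. Then $t\le\epsilon_0$ and $\nu\le t^{1/4}\epsilon_0$. Throughout, $t$ is small.

*Step 1: localization.* The function
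$$s\mapsto\max\{\operatorname{dist}(z,\mathcal W^*\cap K):z\in K,\ |Fz|\le s\}$$
is definable and tends to zero, so it is bounded by a positive power of $s$. By (12), $|v_i|\le Ct^{1/4}$ for $i\ge a_0:=\lceil t^{-1/2}\rceil$. Hence there is a rational $\tau\in(0,1/4]$, independent of $t$ and of the orbit, such that $\operatorname{dist}(z_i,\mathcal W^*\cap K)\le t^{2\tau}$ for $i\ge a_0$. By (10),
$$|z_{i+j}-z_i|\le2t^{2\tau}+j\nu\qquad(i\ge a_0,\ j\ge0).\tag{20}$$

Let $N=\lceil\min\{1/t,\ t^\tau/\nu\}\rceil$. Then
$$t^{\tau-1}\le N\le\lceil1/t\rceil,\qquad N\nu\le2t^\tau,\qquad N\epsilon_0\ge1 .\tag{21}$$
A *block* will mean $N$ consecutive indices. Let $\mathcal E(a)$ be the supremum of the mean of $|v_i|$ over all blocks starting at $a$ or later. We shall prove that
$$\mathcal E(a+N)\le t^{\delta_1}\max\{\mathcal E(a),\epsilon_0\}\qquad(a\ge a_0).\tag{22}$$

*Step 2: the hypotheses of Lemma 3.2.* Let $\epsilon=\max\{\mathcal E(a),\epsilon_0\}$. Fix $a'\ge a+N$ and a power of two $h\le N$. Choose $i\in[a',a'+N)$ and $j\in[0,h)$ uniformly and independently, and set
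$$\zeta=(z_i,\ z_{i+h},\ z_{i+2h},\ z_{i+j},\ z_{i+h+j}),\qquad u=h\epsilon .$$
Let $\bar z$ be the point of $\mathcal W^*\cap K$ nearest to $z_{a'}$. For fixed $j$, the index of each component of $\zeta$ runs through a block contained in $I=[a',a'+3N)$.

By (10) and (21), $|z_i-\bar z|\le t^{2\tau}+3N\nu\le7t^\tau$ on $I$. This is (a). Also $\mathbb EV\le5\epsilon$.

Let $1\le h'\le2h$. Sum (9) from a starting index $i_0\in[a'-N,a')$ to the end of $I$, and average over $i_0$. The mean of $h's_{h'}(i_0)$ is at most $h'(\epsilon+\nu)\le4u$. Therefore
$$\frac\sigma N\sum_{i\in I}\gamma(z_i,z_{i+h'})\le\frac{4u}N+8\nu\le4u\epsilon+8\nu .$$
Summing over the pairs of components proves (b).

By (20) and (21), the mean of $v_i$ over a block in $I$ has norm at most $2t^{2\tau}/N+2\nu\le4t$. By (10),
$$\frac\sigma N\sum_{i\in I}\gamma(z_i,\bar z)\le\frac{t^{2\tau}}N+3\nu\le4t .$$
Since $\langle v_i,z_i-\bar z\rangle=|z_i-\bar z|\,\gamma(z_i,\bar z)$, condition (c) follows.

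The constant $C_0$ obtained here depends only on $\sigma$. Lemma 3.2 thus gives $\mathbb E[J/(U+u)]\le t^{\delta_0}\epsilon$.

*Step 3: summation over the scales $h$.* Put $\Lambda_i=u+\sum_{i'=i}^{i+2h-1}|z_{i'+1}-z_{i'}|$. Then
$$\Lambda_i\ge U+u,\qquad\Lambda_i\ge|\Delta_h(i)|,\qquad\mathbb E\Lambda_i\le5u .$$
Take the inner product of the second relation in (11) with $\Delta_h(i)=(\zeta_3-\zeta_2)-(\zeta_2-\zeta_1)$. This gives
$$|\Delta_h(i)|^2\le2\sum_{j=0}^{h-1}J+2h\nu|\Delta_h(i)| ,$$
where $J$ is evaluated at the tuple belonging to $(i,j)$. Hence
$$\mathbb E\frac{|\Delta_h(i)|^2}{\Lambda_i}\le2ht^{\delta_0}\epsilon+2h\nu\le4t^{\delta_0}u .$$
By the Cauchy–Schwarz inequality, $\mathbb E|\Delta_h(i)|\le5t^{\delta_0/2}h\epsilon$.

Now sum the first relation in (11) over all powers of two $h\le N$. The final lag $h_*$ exceeds $N$, so (20) gives $s_{h_*}(i)\le2t^{1+\tau}+\nu\le3t^\tau\epsilon$. We conclude that
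$$\mathbb E|v_i|\le\nu+\mathbb Es_1(i)\le C\big(t^\tau+t^{\delta_0/2}\log(1/t)\big)\epsilon .$$
This proves (22) for any fixed $\delta_1\in(0,\min\{\tau,\delta_0/2\})$.

Finally, $\mathcal E(a_0)\le2D$ and $\epsilon_0\ge t$. After $\lceil2/\delta_1\rceil+1$ applications of (22) we have $\mathcal E(a)\le t^{\delta_1}\epsilon_0$ for all $a\ge L/t$, with a fixed $L$. An interval of length $q\ge1/t$ is covered by at most $2q/N$ blocks, and (19) follows. ∎

To pass from means to single iterates, we show that a large residual cannot appear suddenly. This lemma does not use tameness.

**Lemma 3.4.** *There is $C$ such that every $\nu$-orbit satisfies, for all integers $q\ge C$ and $k\ge q^2$,*
$$|v_k|\le\frac12\sup_{i\ge k-q^2}|v_i|+C\Big(\frac1{q^2}\sum_{|i-k|\le q^2}|v_i|+q\nu\log q\Big).$$

*Proof.* Denote the supremum by $v_{\max}$. We may assume that $v_{\max}\ge q\nu$. For a power of two $h\le q$, let $I_h=(k-hq,k]$, and let $m_h$ be the mean of $s_h$ over $I_h$.

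By (9), $s_h(i-j)\ge s_h(i)-2j\nu/h$. Hence $|v_k|\le m_1+3q\nu$. For $2h\le q$, it also follows that $m_h$ exceeds the mean of $s_h$ over $I_{2h}$ by at most $q\nu$.

For $i\ge k-q^2$ we have $|z_{i+h}-z_i|\le2hv_{\max}$. By (9), the sum of $\gamma(z_i,z_{i+h})$ over $2hq$ consecutive such indices is at most $C(hv_{\max}+hq\nu)\le Chv_{\max}$. So the mean of $\Gamma(z_i,z_{i+h})$ over these indices is at most $Cv_{\max}^2h/q$. By (8), the mean of $|v_{i+h}-v_i|$ is at most $Cv_{\max}\sqrt{h/q}$.

Together with (11), this yields
$$m_h\le m_{2h}+2q\nu+Cv_{\max}\sqrt{h/q}.$$
Sum this inequality up to the largest power of two $h_*\le cq$. Choose the constant $c\le1$ so that the last terms add up to at most $v_{\max}/2$. It remains to note that
$$m_{h_*}\le\nu+\frac1{h_*q}\sum_{|i-k|\le q^2}|v_i| .$$
∎

We can now prove the main theorem. It makes no assumption on the decay of the errors.

**Theorem 3.2.** *Let (1) be tame. There are $C,\delta>0$ such that every run of Algorithm 1 in $K$ satisfies, for all $k\ge2$,*
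$$\frac1k\sum_{j=k}^{2k-1}\rho_j\le C\Big(k^{-1-\delta}+\bar\nu_k^{1/2}\big(\bar\nu_k+1/k\big)^{1/4+\delta}\Big),\tag{23}$$
$$\rho_k\le C\big(k^{-1-\delta}+\bar\nu_k^{2/3+\delta}\big).\tag{24}$$

*Proof.* Let $\nu'=C_1\bar\nu_k$. The points $w^j$ with $\lceil k/2\rceil\le j\le2k$, continued by exact steps, form a $\nu'$-orbit. In this orbit $w^k$ has index $\lfloor k/2\rfloor\ge k/4$. By (6), it suffices to estimate the $|v_i|$. We may assume that $1/k$ and $\nu'$ are small, since otherwise the right sides are bounded away from zero.

For (23), apply Lemma 3.3 with $t=\max\{\nu',4L/k\}$, $\nu=\max\{\nu',t^{3/2}\}$ and $q=k$. The resulting bound is at most
$$2\nu'^{1/2}t^{1/4+\delta_1}+2t^{1+\delta_1},$$
which gives (23).

For (24), take $t=\max\{\nu'^{2/3},4(L+2)/k\}$ and $\nu=t^{3/2}$. By Lemma 3.3, the sum of $|v_i|$ over any $\lceil1/t\rceil$ consecutive indices beyond $L/t$ is at most $4t^{\delta_1}$. Apply Lemma 3.4 with $q=\lfloor t^{-1/2+\delta_1/4}\rfloor$. For $a\ge L/t$ it gives
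$$\sup_{i\ge a+q^2}|v_i|\le\frac12\sup_{i\ge a}|v_i|+Ct^{1+\delta_1/5}.$$
Iterating this $\lceil2\log_2(1/t)\rceil$ times uses fewer than $1/t$ indices. Thus $|v_i|\le Ct^{1+\delta_1/5}$ for $i\ge(L+2)/t$. This proves (24), after decreasing $\delta$. ∎

**Corollary 3.1.** *Let (1) be tame and $\nu_k=O(k^{-p})$ with $p>0$. If $p\le1$, assume that the run is bounded; this holds if $\mathcal W^*$ is bounded. Then, for some $\delta>0$,*
$$\frac1k\sum_{j=k}^{2k-1}\rho_j=O(k^{-\kappa(p)-\delta}),\qquad\rho_k=O(k^{-\min\{2p/3,\,1\}-\delta}).$$
*The test $\rho_k\le\varepsilon$ is met after $o(\varepsilon^{-1/\kappa(p)})$ iterations. If $p\ge3/2$, then $\sum_k|w^{k+1}-w^k|<\infty$.*

*Proof.* The run is bounded by Theorem 3.1 or by assumption. Insert $\bar\nu_k=O(k^{-p})$ in (23) and (24). ∎

**Remark 3.1.** For $p\ge3/2$, the last iterate has gap $O(k^{-1-\delta})$, whereas [1] gives $O(1/k)$ for an average. For a constant tolerance $\nu$ and a run in $K$, (23) bounds the limiting mean residual by $C\nu^{3/4+\delta}$, in place of the bound $C\nu^{1/2}$ of Theorem 3.1.

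**Remark 3.2.** Traffic equilibrium models with polynomial link costs and affine disutilities, as in [1, Section 4], are tame. The results apply to them whenever the path cost operator is monotone and the problem is solvable.

## 4 Examples and optimality

We use the definable Kirszbraun theorem of Aschenbrenner and Fischer [17]. It states that a semialgebraic nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a semialgebraic nonexpansive extension to $\mathbb R^d$.

**Theorem 4.1.** *Let $p,\varepsilon>0$, and fix any admissible $\mu,\beta,r,\alpha$. There is an instance of (1) with $m\le3$ and semialgebraic, locally Lipschitz operators, and a bounded run of Algorithm 1 with $\nu_k=O(k^{-p})$, such that*
$$\min\{|w^{k+1}-w^k|,\ \|e(w^{k+1})\|,\ \|e(w_*^{k+1})\|\}\ge k^{-\kappa(p)-\varepsilon}$$
*for all large $k$.*

*Proof.* Take $n=l=1$, $A=0$, $B=b=1$, $g=0$, $R=I$, $S=1$, $y^0=1$ and $\lambda^0=0$. We solve the $y$-subproblem exactly, so $y^k$ and $\lambda^k$ stay constant. The $x$-subproblem is $f(x)+\ell(x,x^k)=0$.

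Its left side is strongly monotone with modulus one. The distance from a positive point to $x_*^{k+1}$ is therefore at most the norm of the left side at that point. We may assume that $\varepsilon<p-\kappa(p)$. Let $q$ be a large even integer.

*The case $p\ge3/2$.* Take $f(x)=(x-1)^{2q+1}$, exact steps, and $x^k=1+z_k$ with $z_0=1$. Then
$$z_k-z_{k+1}=\frac{z_{k+1}^{2q+1}}{1+\mu(1+z_k)/(1+z_{k+1})}.\tag{25}$$
So $z_k\downarrow0$ and $z_{k+1}^{-2q}-z_k^{-2q}\to2q/(1+\mu)$. Hence $z_k\asymp k^{-1/(2q)}$, and all three quantities are of order $k^{-1-1/(2q)}$.

*The operator for $p<3/2$.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $a$ be an integer with $1\le a\le q$. On the surface
$$\Sigma=\{(\xi,z):0\le z\le1,\ |\xi|=z^{q+1}/(3a)\}$$
define
$$\phi(\xi,z)=\big(\chi(z)\xi,\ z^{2q+1}\big),\qquad\chi(z)=z^{2a}+\mathrm iz^a .$$

Take two points of $\Sigma$ with $z\ge z'$, and put $X=z^a|\xi-\xi'|$ and $Y=z^q(z-z')$. Then
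$$|(\chi(z)-\chi(z'))\xi'|\le3az^{a-1}(z-z')\cdot\frac{z^{q+1}}{3a}=z^aY .$$
The inner product of the increment of $\phi$ with the increment of its argument is therefore at least $X^2-XY+Y^2$. The increment of $\phi$ has norm at most $2X+(2q+2)Y$.

It follows that $I-c\phi$ is nonexpansive on $\Sigma$ for some $c>0$. Extending this map extends $\phi$ to a monotone, Lipschitz, semialgebraic map on $\mathbb R^3$. Put $f(x)=\phi(x-\mathbf 1)$, where $\mathbf 1=(1,1,1)$. Then $(\mathbf 1,1,0)\in\mathcal W^*$.

*The run.* Choose $a$ and $z_k$ as follows.

- If $p\le1$, take $a=q/2$ and $z_k=(k+1)^{-p/(2q+1)}$.
- If $1<p<3/2$, take $a=\lceil(p-\frac12)q\rceil$ and let $z_k$ be the sequence in (25).

In both cases,
$$z_k/z_{k+1}=1+O(1/k),\qquad1/k=O(z_k^{2a}),\qquad z_k^{2a+q+1}=O(k^{-p}).\tag{26}$$
Define $x^k=\mathbf 1+(\xi_k,z_k)>0$ by
$$\xi_k=\frac{z_k^{q+1}}{3a}e^{\mathrm i\vartheta_k},\qquad\vartheta_0=0,\qquad\vartheta_{k+1}=\vartheta_k-\frac{z_{k+1}^a}{1+\mu}.$$
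By (26),
$$(1+\mu)(\xi_{k+1}-\xi_k)=-\mathrm iz_{k+1}^a\xi_{k+1}+O(z_k^{2a+q+1}).\tag{27}$$

Also $\ell(u,\bar u)=(1+\mu)(u-\bar u)-\mu(u-\bar u)^2/u$. Thus the first two components of $f(x^{k+1})+\ell(x^{k+1},x^k)$ are $O(z_k^{2a+q+1})=O(k^{-p})$. The third component is $O(k^{-p}+k^{-1})=O(k^{-p})$ if $p\le1$, and it vanishes if $p>1$.

Hence $\{x^k\}$ is a run with $\nu_k=O(k^{-p})$. Since $x^k\to\mathbf 1$, all tolerances are at most one after a finite number of initial terms is discarded.

For large $k$ we have $\|e(w^k)\|=\|f(x^k)\|$. This quantity and, by (27), the step length are both at least a constant times $z_k^{a+q+1}$. The decay exponent of $z_k^{a+q+1}$ is
$$\frac{p(3q/2+1)}{2q+1}\quad(p\le1),\qquad\frac{a+q+1}{2q}\quad(1<p<3/2).$$
As $q\to\infty$, these tend to $3p/4$ and $(2p+1)/4$, respectively. Choose $q$ so that the exponent is below $\kappa(p)+\varepsilon$. The bound for $e(w_*^{k+1})$ follows, because $f$ is Lipschitz and $p>\kappa(p)+\varepsilon$. ∎

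**Remark 4.1.** The lower bound holds at every large $k$. So $\kappa(p)$ is optimal both for the mean residual and for the time needed to reach a given residual. For $p<3/2$ we have $\kappa(p)<1$. The runs in Theorem 4.1 then have infinite length, and their residuals are not $O(1/k)$, provided $\varepsilon$ is small. Together with Corollary 3.1, this shows that $p=3/2$ is the exact threshold for both properties.

## 5 Conclusions

For bounded runs on tame monotone problems, errors $O(k^{-p})$ in the method of Sun and Liu lead to the optimal mean residual exponent $\min\{3p/4,(2p+1)/4,1\}$. This covers nonsummable errors, and it shows that errors smaller than $k^{-3/2}$ give no further gain in the exponent that is valid for all tame problems.

Two questions remain. Our argument does not give explicit values of $C$ and $\delta$. For $p<3/2$, we have only shown that the optimal exponent for every single iterate lies between $2p/3$ and $\kappa(p)$.
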